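# The Largest Possible Benefit of Interpolation in Nearest Neighbor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator that fits noisy data exactly can outperform one that does not. For smooth models, Xing, Song and Cheng showed that inverse-distance weights reduce the risk of the optimally tuned $k$-nearest neighbor ($k$NN) estimator by a constant factor. We determine how large this reduction can be for an arbitrary bounded regression function. On the $d$-dimensional torus, the answer depends on the Hölder exponent $\alpha$ of the design density. Put $e_\alpha=(2+2\alpha)/(d+2+2\alpha)$. For $1/3<\alpha\le1$, the largest ratio of the two optimally tuned risks has exact order $n^{e_1-e_\alpha}$, so it is bounded precisely when $\alpha=1$. For $\alpha<1/3$, it jumps to $n^{1-e_\alpha}$, up to logarithms. In this last regime the interpolating estimator can converge at a nearly parametric rate while $k$NN is polynomially slower for every $k$. In both regimes, the exponent is attained along a subsequence by one fixed distribution.

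## 1 Introduction

Fitting the training data exactly is compatible with accurate prediction. Belkin et al. (2018) proved that nearest neighbor regression with weights $|X_i-x|^{-\gamma}$, called interpolated-NN, attains minimax rates. Related guarantees were obtained by Xing et al. (2018), Belkin et al. (2019) and Chhor et al. (2022), and Barzilai et al. (2025) described inconsistent regimes of inverse-distance weighting. Such results do not compare interpolated-NN with $k$NN on a given distribution.

Xing et al. (2019, 2022) made this comparison in the framework of Samworth (2012). For smooth models and $\gamma<d/3$, they derived the rate $n^{-4/(d+4)}$ for both optimally tuned estimators, with a limiting performance ratio $\mathrm{PR}(d,\gamma)$ that is below one for small $\gamma>0$. Their regression analysis uses three derivatives of the regression function. It leaves open whether less regular problems permit a larger benefit, and whether that benefit can change the rate.

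In this work, we answer these questions for regression by lower bounds and matching examples. The results are summarized below, omitting logarithms in the last row. The middle columns give the risks in the extremal examples.

| Design density | Interpolated-NN | Best $k$NN | Largest possible ratio |
|---|---|---|---|
| Lipschitz | same order as $k$NN | | bounded |
| $1/3<\alpha<1$ | $n^{-e_1}$ | $n^{-e_\alpha}$ | $n^{e_1-e_\alpha}$ |
| $0<\alpha<1/3$ | $n^{-1}$ | $n^{-e_\alpha}$ | $n^{1-e_\alpha}$ |

Thus the conclusion that interpolation changes only the constant needs no smoothness of the regression function. Within the Hölder scale, it needs exactly a Lipschitz design. We know of no earlier bound on the performance ratio that holds for every bounded regression function.

Our examples mark the limits of the theory and are not meant to model typical data. The results are symmetric in the two estimators, so they also give the largest possible harm of interpolation.

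## 2 Interpolated Nearest Neighbors Algorithm

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, where $X$ lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with its geodesic distance. Write $\eta(x)=\mathbb E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. With sums over the $k$ nearest neighbors of $x$, define

$$\widehat\eta_{k,n,\gamma}(x)=\sum_iW_iY_i,\qquad W_i=\frac{|X_i-x|^{-\gamma}}{\sum_j|X_j-x|^{-\gamma}}.$$

This is $k$NN for $\gamma=0$, and it interpolates for $\gamma>0$. We measure performance by

$$\mathrm{MSE}(k,n,\gamma)=\mathbb E(\widehat\eta_{k,n,\gamma}(X)-\eta(X))^2,\qquad \mathrm{MSE}(n,\gamma)=\min_{1\le k\le n}\mathrm{MSE}(k,n,\gamma).$$

The *nominal radius* $h$ is defined by $k/n=v_dh^d$, where $v_d$ is the volume of the unit ball. We write $\|\cdot\|$ for the $L^2(\mathbb T^d)$ norm and $\bar\eta=\int\eta$. Moduli of smoothness are used in their Fourier form,

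$$D_j(u,h)^2=\sum_{\xi\in2\pi\mathbb Z^d}\min(1,h|\xi|)^{2j}\,|\hat u(\xi)|^2,\qquad j=1,2.$$

## 3 Limits of the Interpolation Effect

### 3.1 Model Assumptions

Fix $0<\alpha\le1$, $L>0$ and $0<\sigma_0\le1$. Let $\mathcal P_\alpha$ consist of the distributions satisfying:

- **A.1** $X$ has a density $f$ with $1/2\le f\le2$.
- **A.2** $|f(x)-f(y)|\le L|x-y|^\alpha$.
- **A.3** $|\eta|\le1$ and $\sigma_0^2\le\sigma^2\le1$.

The function $\eta$ need only be measurable. Throughout, $\gamma$ and $\gamma'$ are distinct numbers in $[0,d/2)$. Implicit constants in the theorems depend only on $d,\gamma,\gamma',\alpha,L,\sigma_0$.

### 3.2 Main Theorem

Define

$$\mathrm{Gain}_n=\sup_{P\in\mathcal P_\alpha}\frac{\mathrm{MSE}(n,\gamma')}{\mathrm{MSE}(n,\gamma)},\qquad e_\alpha=\frac{2+2\alpha}{d+2+2\alpha}.$$

For $\gamma'=0$, this is the largest benefit of interpolation over the best $k$NN. Note that $e_1=4/(d+4)$.

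**Theorem 1.** *As $n\to\infty$, the following hold.*

*(a) If $1/3<\alpha\le1$, or if $\alpha=1/3$ and $L$ is sufficiently small, then*
$$\mathrm{Gain}_n\asymp n^{e_1-e_\alpha}.$$

*(b) If $0<\alpha<1/3$, then for some constant $C$,*
$$n^{1-e_\alpha}(\log n)^{-C}\lesssim\mathrm{Gain}_n\lesssim n^{1-e_\alpha}.$$

When $d=2$, for instance, the exponent jumps from $2/21$ to $3/7$ as $\alpha$ decreases through $1/3$. The next theorem gives the lower bounds behind the jump and behind the bounded ratio.

**Theorem 2.** *For every $P\in\mathcal P_\alpha$ and every $n$, the following hold.*

*(a) Under the conditions of Theorem 1(a),*
$$\mathrm{MSE}(n,\gamma)\gtrsim\|\eta-\bar\eta\|^{2d/(d+4)}\,n^{-4/(d+4)}.$$

*(b) If $\alpha=1$, then for every $k$,*
$$\mathrm{MSE}(k,n,\gamma)\asymp1/k+D_2(\eta,h)^2.$$

By part (a), no nonconstant regression function is estimated faster than the rate in Xing et al. (2019). In part (b), the right side involves neither $\gamma$ nor $f$.

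### 3.3 A Fixed Distribution

The extremal distributions in Theorem 1 may vary with $n$. A single distribution realizes the same exponents.

**Theorem 3.** *Let $0<\alpha<1$. Put $e^*=e_1$ if $\alpha\ge1/3$, and $e^*=1$ otherwise. There is a $P\in\mathcal P_\alpha$, with continuous $\eta$ and standard Gaussian noise, such that along a sequence of sample sizes*
$$\mathrm{MSE}(n,\gamma)\le n^{-e^*+o(1)},\qquad\mathrm{MSE}(n,\gamma')\ge n^{-e_\alpha-o(1)}.$$

In particular, the conclusion of Theorem 2(a) fails for every $\alpha<1/3$.

### 3.4 Connection with Random Walks and Homogenization

The population version of the estimator is a Markov operator $T$, and the bias is $T\eta-\eta$. For a uniform design, comparing this bias with $D_2$ is a classical type of strong converse inequality (Ditzian and Runovskii, 1999). For differentiable designs, diffusion limits of the $k$NN walk were studied by Ting et al. (2010) and Hashimoto et al. (2015).

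Our examples use two effects of a density that oscillates with amplitude $a=h^\alpha$ at scale $h$. First, adding a small periodic function to a linear one makes it exactly unbiased. This is the corrector of homogenization theory (Bensoussan et al., 1978). We choose the density so that the corrector for $\gamma$ fails for $\gamma'$ at every radius.

Second, the oscillation can transport the walk in one direction, as in a Brownian ratchet (Büttiker, 1987; Reimann, 2002). The drift per step can reach order $a^3h$, while the linear and quadratic terms cancel. It dominates diffusion when $a^3h\gg h^2$, that is, when $\alpha<1/3$. Counting powers in a cubic flux also gives Onsager's exponent in fluid mechanics (Constantin et al., 1994).

## 4 Conclusion

The regularity of the design determines how much interpolation can help nearest neighbor regression. The benefit is at most a constant for Lipschitz designs, and it can be polynomial in every larger Hölder class, with the exponents in Theorem 1. We have not settled the case $\alpha=1/3$ with large $L$, or the logarithmic factor in Theorem 1(b). Classification and domains with boundary are not treated.

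# Appendix

Section A reduces the risk to a deterministic bias, and Section B estimates that bias. Section C proves Theorem 2 and the upper bounds in Theorem 1. Section D constructs two periodic designs, which Section E uses for the remaining claims.

## A Preliminary Propositions

Let $K(z)=c_K|z|^{-\gamma}1\{|z|<1\}$ with $c_K=(d-\gamma)/(dv_d)$, so that $\int K=1$. For any kernel, a subscript denotes dilation: $K_r=r^{-d}K(\cdot/r)$. Let $R=R(x)\asymp h$ be the least radius with $\int_{B(x,R)}f=v_dh^d$. Define

$$Tu(x)=T_{\gamma,h}u(x)=\frac{\int_{B(x,R)}|y-x|^{-\gamma}f(y)u(y)\,dy}{\int_{B(x,R)}|y-x|^{-\gamma}f(y)\,dy},\qquad b=T\eta-\eta.$$

**Proposition 4.** *Under A.1 and A.3, $\mathrm{MSE}(k,n,\gamma)\asymp1/k+\|b\|^2$.*

*Proof.* Fix $x$. As in Belkin et al. (2018), condition on the distance $r$ to the $(k+1)$th neighbor, taking $r=\sqrt d/2$ if $k=n$. The $k$ neighbors are then i.i.d. in $B(x,r)$.

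The variables $w_i=(|X_i-x|/r)^{-\gamma}$ satisfy $w_i\ge1$ and $\mathbb Ew_i^2\lesssim1$, since $2\gamma<d$. Let $t_r=\mathbb Ew_i\eta(X_i)/\mathbb Ew_i$. The variables $w_i(\eta(X_i)-t_r)$ are centered and $\sum w_i\ge k$. Hence
$$\mathbb E\sum W_i^2\lesssim1/k,\qquad\mathbb E\Big(\sum W_i\eta(X_i)-t_r\Big)^2\lesssim1/k.$$

An outer shell carries no larger a share of weight than of probability. Thus $|t_r-T\eta(x)|\le2|p-k/n|/(k/n)$, where $p=\int_{B(x,r)}f$. The variable $p$ is $\mathrm{Beta}(k+1,n-k)$, or equals $1$ when $k=n$. So this difference also has second moment $O(1/k)$.

Finally, the noise contributes at least $\sigma_0^2/k$ because $\sum W_i^2\ge1/k$. Both inequalities follow from the triangle inequality. ∎

**Proposition 5.** *Under A.1, for any fixed $h_0>0$ and all $h\ge h_0$, $\|b\|\asymp\|\eta-\bar\eta\|$.*

*Proof.* The operator $T$ is uniformly bounded from $L^2$ to $L^\infty$ and fixes constants. This gives the upper bound. Its kernel is bounded below near the diagonal, so a fixed iterate has a kernel bounded below everywhere and contracts oscillations. For a fixed $N$, the oscillation of $T^N\eta$ is therefore at most $\|\eta-\bar\eta\|/2$. Then $\|\eta-\bar\eta\|\le2\|\eta-T^N\eta\|\lesssim\|b\|$. ∎

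Define the nonnegative integrable kernel
$$\Gamma(z)=1\{|z|<1\}\int_{|z|}^1\frac{1-s^{d-\gamma}}{dv_ds^{d-1}}\,ds.$$
It satisfies $\Delta\Gamma=K-\delta_0$, where $\delta_0$ is the Dirac mass.

**Proposition 6.** *The measure $\delta_0+\Gamma-K$ has an even convolution inverse $\Psi$ with $\int e^{\epsilon|z|}\,|\Psi|(dz)<\infty$ for some $\epsilon\in(0,1)$.*

*Proof.* Its Fourier transform is $(1-\hat K(\xi))(1+|\xi|^{-2})$. This is continuous, positive (including at zero), and tends to one at infinity. Wiener's lemma gives an even inverse in $\delta_0+L^1$.

Choose a compactly supported truncation $\Psi_0$ of this inverse such that $\delta_0-\Psi_0*(\delta_0+\Gamma-K)$ has norm below $1/2$. By compact support, the same holds with the weight $e^{\epsilon|z|}$ for small $\epsilon$. A Neumann series in the weighted algebra finishes the proof. ∎

## B Estimates for the Bias

Write $a=Lh^\alpha$ and $D_j=D_j(\eta,h)$.

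**Proposition 7.** *Assume A.1 and A.2. If $a$ and $h$ are sufficiently small, then with constants independent of $L$:*

*(i) $\|b\|\lesssim D_2+aD_1$ and $D_2\lesssim\|b\|+aD_1$.*

*(ii) If $\alpha<1$ and $r\le h$, then*
$$D_1(\eta,r)\lesssim\|b\|+(r/h)D_1,\qquad D_2(\eta,r)\lesssim\|b\|+(r/h)^{1+\alpha}aD_1.$$

*(iii) $D_1^2\lesssim\|\eta-\bar\eta\|\,(\|b\|+a^3D_1)$.*

### B.1 Brief Summary

Steps 1 and 2 prove (i) and (ii) by comparing $T$ with
$$Au(x)=\int K(z)u(x+R(x)z)\,dz.$$
Step 3 expands the invariant density of $A$. Steps 4 and 5 use it to build an almost invariant density for $T$, whose quadratic error cancels by reflection. Step 6 deduces (iii).

### B.2 Details

Let $d\theta$ be surface measure on the unit sphere, or counting measure when $d=1$. We have $h/2\le R\le2h$. Implicit differentiation gives
$$\nabla R=-\frac{\int\theta f(x+R\theta)\,d\theta}{\int f(x+R\theta)\,d\theta}=O(a).\tag{1}$$
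For $|z|\le1$, the map $x\mapsto x+R(x)z$ is therefore bi-Lipschitz, with Jacobian $1+O(a)$. In particular, $A^*1=1+O(a)$.

By Parseval's identity, $\|u(\cdot+z)-u\|\lesssim D_1(u,h)$ for $|z|\le2h$. Also, the average of $\|u(\cdot+z)-u\|^2$ over $|z|<h/2$ is comparable to $D_1(u,h)^2$. Consequently,
$$\begin{aligned}\langle(I-A)u,u\rangle&=\tfrac12\iint K_{R(x)}(y-x)(u(y)-u(x))^2\,dy\,dx+\tfrac12\int(1-A^*1)u^2\\&\ge cD_1(u,h)^2-Ca\|u\|^2.\end{aligned}\tag{2}$$
We also use $K_R\lesssim K_{2h}$ and $\Gamma_R\lesssim\Gamma_{2h}$.

*Step 1: proof of (i).* For a large constant $N$, let $\zeta=(1-Nh^2\Delta)^{-1}\eta$ and $g=\eta-\zeta=-Nh^2\Delta\zeta$. Then
$$\|\zeta\|\le\|\eta\|,\qquad h\|\nabla\zeta\|\lesssim D_1,\qquad h^2\|\nabla^2\zeta\|\asymp\|g\|\asymp D_2.\tag{3}$$
Since $\Delta\Gamma=K-\delta_0$,
$$(I-A)\eta=(I-A)g+\frac{R^2}{Nh^2}\int\Gamma(z)g(x+Rz)\,dz.$$
The right side has norm $O(\|g\|)$. By (2), its inner product with $g$ is at least
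$$cD_1(g,h)^2+N^{-1}\big(c\|g\|^2-C\|g\|D_1(g,h)\big)-Ca\|g\|^2.$$
This is $\gtrsim\|g\|^2$ once $N$ is fixed large and $a$ is small. Thus $\|(I-A)\eta\|\asymp D_2$.

The ratio of the kernels of $T$ and $A$ is $1+O(a)$, and both integrate to one. Hence $\|(T-A)\eta\|\lesssim aD_1$, which proves (i).

*Step 2: proof of (ii).* Put $q(x,z)=(R/h)^df(x+Rz)$ for $|z|\le1$, and
$$\mathcal Lu(x)=\int K(z)q(x,z)\big(u(x+Rz)-u(x)\big)\,dz.$$
The average of $f$ over $B(x,R)$ is $(h/R)^d$. So $q=1+O(a)$ and $\mathcal Lu=(1+O(a))(Tu-u)$. By A.2 and (1), both $q(\cdot,z)-1$ and $\nabla R$ are $O(a)$ in the scaled Hölder norm $\|\cdot\|_\infty+h^\alpha[\cdot]_\alpha$.

Write $\mathcal Lu=c_Kh^{-d}R^\gamma\int_{B(x,R)}|y-x|^{-\gamma}f(y)(u(y)-u(x))\,dy$ and differentiate with $y$ fixed. With $U_z=\int_0^1z\cdot\nabla u(x+tRz)\,dt$, we obtain
$$\nabla\mathcal Lu=\gamma\int Kq\Big(\nabla R+\frac z{|z|^2}\Big)U_z\,dz+c_K\int(\theta+\nabla R)\,q\,U_\theta\,d\theta-\nabla u\int Kq\,dz.$$
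Replacing $q$ by $1$ and $\nabla R$ by $0$ gives $(A-I)\nabla u$, because convolution commutes with differentiation. Therefore
$$\nabla\mathcal Lu=(A-I)\nabla u+\mathcal R\nabla u.\tag{4}$$
Here $\mathcal R$ is an integral, against a fixed finite measure, of operators $w\mapsto p(x)w(x+R(x)z)$ with $|z|\le1$. Each matrix $p$ is $O(a)$ in the scaled Hölder norm.

Equip $H^1$ with the norm $(\|w\|^2+h^2\|\nabla w\|^2)^{1/2}$. The real interpolation space $\mathcal B=(L^2,H^1)_{\alpha,\infty}$ has the equivalent norm
$$\|w\|+\sup_{0<|z|\le h}(h/|z|)^\alpha\|w(\cdot+z)-w\|.$$
Bi-Lipschitz compositions are bounded on $L^2$ and $H^1$, and hence on $\mathcal B$. So $\mathcal R$ has norm $O(a)$ on both $L^2$ and $\mathcal B$.

Let $\Pi$ project onto the frequencies $|\xi|\le1/h$, and put $\mathcal N=\Pi+I-A$. By (2), $\mathcal N$ is coercive on $L^2$. It is also coercive on $H^1$, since $\|\nabla Au-A\nabla u\|\lesssim a\|\nabla u\|$. Thus it has a uniformly bounded inverse on $L^2$, $H^1$ and $\mathcal B$. By perturbation, so does $\Pi-\mathcal L$ on $L^2$ and $H^1$, and so does $\mathcal N-\mathcal R$ on $L^2$ and $\mathcal B$.

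Let $\eta_0=\Pi\eta$. Since $(\Pi-\mathcal L)(\eta-\eta_0)=\mathcal L\eta_0-\mathcal L\eta$, we can write
$$\eta=\eta_0+\eta_1+\eta_2,\qquad\eta_1=(\Pi-\mathcal L)^{-1}\mathcal L\eta_0\in H^1,\qquad\|\eta_2\|\lesssim\|b\|.$$
By (4), $(\mathcal N-\mathcal R)\nabla\eta_1=(A-I)\nabla\eta_0+\mathcal R\nabla\eta_0$. Moreover,
$$\|(A-I)\nabla\eta_0\|_{H^1}\lesssim h\|\nabla^2\eta_0\|\le D_2/h,\qquad\|\nabla\eta_0\|_{H^1}\lesssim D_1/h.$$
Hence $h\|\nabla\eta_1\|_{\mathcal B}\lesssim D_2+aD_1$. Using $D_2\le D_1$, it follows that
$$D_1(\eta_0+\eta_1,r)\lesssim(r/h)D_1,\qquad D_2(\eta_0+\eta_1,r)\lesssim(r/h)^{1+\alpha}(D_2+aD_1).$$
Together with (i), this proves (ii).

*Step 3: the invariant density of $A$.* An iterate of $A$ has a kernel bounded below, so $A$ has an invariant density $m\ge0$. The function
$$S(y)=\int m(x)R(x)^2\Gamma_{R(x)}(y-x)\,dx$$
satisfies $\int S\Delta u=\int m(Au-u)=0$ for smooth $u$. Thus $S$ is constant. Normalize $m$ so that $S=h^2\int\Gamma$.

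Positivity of $\Gamma$ gives $\int_{B(y,h/4)}m\lesssim h^d$ for all $y$. Invariance gives $m\lesssim K_{2h}*K_{2h}*m$. Since $K\in L^2$, we conclude that $m\lesssim1$.

Fix $x$ and define functions on $\mathbb R^d$ by
$$1+\phi(y)=\frac{f(x+R(x)y)}{f(x)},\quad1+\rho(y)=\frac{R(x+R(x)y)}{R(x)},\quad1+\mu(y)=\frac{R(x)^2}{h^2}m(x+R(x)y).$$
With $\langle y\rangle=1+|y|$, we have $|\phi(y)|\lesssim a\langle y\rangle$. The function $\rho$ is $O(a)$-Lipschitz and $\rho(0)=0$.

Let $\bar\phi(y)$ be the average of $\phi$ over $B(y,1)$. All the balls $B(y,1+\rho(y))$ have the same mass under $1+\phi$. Hence
$$\rho(y)=-\tfrac1d\big(\bar\phi(y)-\bar\phi(0)\big)+O(a^2\langle y\rangle^2).\tag{5}$$

Put $\Lambda^{(r)}=r^2\Gamma_r-K_r$. Adding the rescaled equations $m-A^*m=0$ and $S=h^2\int\Gamma$ gives
$$(\delta_0+\Gamma-K)*\mu(y)=-\int(1+\mu(y'))\big(\Lambda^{(1+\rho(y'))}-\Lambda^{(1)}\big)(y-y')\,dy'.$$
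The right side is $O(a\langle y\rangle)$. Proposition 6 therefore yields $\mu(y)=O(a\langle y\rangle)$. In particular, $m\asymp1$.

We now linearize the right side. On $0<|z|<r$, the kernel $\Lambda^{(r)}(z)$ is smooth, with integrable derivatives in $r$. Along the ray $y'=y+s\theta$, the cutoff occurs at $s=1+\rho(y+\theta)+O(a^2\langle y\rangle)$, because $\rho$ is $O(a)$-Lipschitz. So the right side equals $\nu_0*\rho(y)+O(a^2\langle y\rangle^2)$. Here $\nu_0=-\partial_r\Lambda^{(r)}|_{r=1}$ is an even finite measure on the closed unit ball, including a surface term. When $a\langle y\rangle\gtrsim1$, this estimate holds by boundedness. Thus
$$\mu(y)=\Psi*\nu_0*\rho(y)+O(a^2\langle y\rangle^2).\tag{6}$$

*Step 4: the flux.* Put $F(x,y)=m(x)K_{R(x)}(y-x)$, $\pi=mf\,Af\asymp1$, and
$$\mathcal I(u)=\int\pi(Tu-u)=\iint F(x,y)f(x)f(y)(u(y)-u(x))\,dx\,dy.$$
The function $y\mapsto F(y,x)-F(x,y)$ has integral zero, by invariance. By Step 3, its $L^1$ norm is $O(a)$. Its integral against $f$ is therefore $O(a^2)$, and
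$$|\mathcal I(u)|\lesssim a^2\|u\|_1.\tag{7}$$

For smooth $u$, integration along line segments gives $\mathcal I(u)=\int J\cdot\nabla u$, where
$$J(x)=\int\theta\iint_{s,t>0}F(x-s\theta,x+t\theta)f(x-s\theta)f(x+t\theta)(s+t)^{d-1}\,ds\,dt\,d\theta.$$
If both factors $f$ are removed, integration in $t$ shows that this expression equals $-\nabla S=0$. Rescaling at $x$, we thus have $J=h^2f(x)^2R(x)^{-1}\tilde J$, where
$$\tilde J=\int\theta\iint n_\theta(s,t)\big[\phi(-s\theta)+\phi(t\theta)+\phi(-s\theta)\phi(t\theta)\big]\,ds\,dt\,d\theta,$$
$$n_\theta(s,t)=c_K(1+\mu(-s\theta))(1+\rho(-s\theta))^{\gamma-d}(s+t)^{d-1-\gamma}\,1\{s+t<1+\rho(-s\theta)\}.$$

Let $n_0$ be $n_\theta$ with $\mu=\rho=0$. Its contribution vanishes under $(\theta,s,t)\mapsto(-\theta,t,s)$. Since $\iint|n_\theta-n_0|\lesssim a$, the product $\phi(-s\theta)\phi(t\theta)$ contributes only $O(a^3)$.

Consider the strip between the two cutoffs. For fixed $t<1$, its signed width is $\rho(-(1-t)\theta)+O(a^2)$, and it is empty for $t\ge1$. For fixed $s$, its signed width is $\rho(-s\theta)1\{s<1\}$, up to an error with integral $O(a^2)$. Therefore
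$$\begin{aligned}\tilde J=\int\theta\Big\{&\iint n_0\,[\mu+(\gamma-d)\rho](-s\theta)\,[\phi(-s\theta)+\phi(t\theta)]\,ds\,dt\\&+c_K\int_0^1\rho(-s\theta)\,[\phi(-s\theta)+\phi((1-s)\theta)]\,ds\Big\}\,d\theta+O(a^3).\end{aligned}$$
Substituting (5) and (6), we obtain
$$\tilde J=\iint\phi(y)\big[\bar\phi(y')-\bar\phi(0)\big]\,\nu(dy,dy')+O(a^3).\tag{8}$$
The vector measure $\nu$ depends only on $d$ and $\gamma$. It is supported on $|y|\le1$ and has all moments. It is odd under $(y,y')\mapsto(-y,-y')$, because of the factor $\theta$ and the evenness of $\Psi*\nu_0$.

*Step 5: cancellation of the quadratic term.* Define
$$Q_{y,y'}(x)=v_d^{-1}\int_{B(y',1)}\big(f(x+Rz)-f(x+Ry)\big)^2\,dz.$$
Expanding the squares gives
$$2f(x)^2\phi(y)\big[\bar\phi(y')-\bar\phi(0)\big]=Q_{0,y'}-Q_{y,y'}-Q_{0,0}+Q_{y,0}.\tag{9}$$
We claim that, for $|y|\le1$ and $w\in W^{1,1}$,
$$\Big|\int w\,(Q_{y,y'}-Q_{-y,-y'})\Big|\lesssim\langle y'\rangle^C\big(a^3\|w\|_1+a^2h\|\nabla w\|_1\big).\tag{10}$$
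In proving this, we suppress powers of $\langle y'\rangle$. All squared increments of $f$ are then $O(a^2)$.

Put $v=y'-y$ and $x'=x+R(x)y$. The quantities $Q_{y,y'}(x)$ and $Q_{0,v}(x')$ average $(f-f(x'))^2$ over balls whose centers and radii differ by $O(ah)$. They therefore differ by $O(a^3)$. Also, $\int|w(x')-w(x)|\,dx\lesssim h\|\nabla w\|_1$, and the Jacobian is $1+O(a)$. Within the error allowed in (10), we may thus replace $Q_{y,y'}$ by $Q_{0,v}$, and likewise $Q_{-y,-y'}$ by $Q_{0,-v}$.

Let $\chi_r$ be the uniform density on $B(rv,r)$. A translation gives
$$\int w(Q_{0,v}-Q_{0,-v})=\iint(f(x+z)-f(x))^2\big[w(x)\chi_{R(x)}(z)-w(x+z)\chi_{R(x+z)}(z)\big]\,dz\,dx.$$
Replacing $w(x+z)$ by $w(x)$ costs $O(a^2h\|\nabla w\|_1)$. Finally, $\int|\chi_{R(x+z)}(z)-\chi_{R(x)}(z)|\,dz=O(a)$ by (1). This proves (10).

Since $\nu$ is odd, (10) applies to each term of (9) after integration against $\nu$. Taking $w=(h/R)\partial_iu$ and using (8), we get
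$$|\mathcal I(u)|\lesssim a^3h\|\nabla u\|_1+a^2h^2\|\nabla^2u\|_1.\tag{11}$$
By approximation, this holds on $W^{2,1}$.

*Step 6: proof of (iii).* Subtract a constant so that $\bar\eta=0$. We have
$$D_1^2\lesssim\iint F(x,y)f(x)f(y)(\eta(y)-\eta(x))^2\,dx\,dy=\mathcal I(\eta^2)-2\int\pi\eta b.$$
Apply (11) to $\zeta^2$ and (7) to $\eta^2-\zeta^2$. By (3),
$$D_1^2\lesssim\|\eta\|\big(\|b\|+a^3D_1+a^2D_2\big)+a^2D_1^2.$$
Use (i) to bound $D_2$, and absorb the last term. ∎

## C Proof of Theorem 2 and the Upper Bounds in Theorem 1

When $h$ exceeds a small constant, Propositions 4 and 5 give Theorem 2(b), the bound $\|b\|\gtrsim h^2\|\eta-\bar\eta\|$, and a bounded risk ratio. We may therefore assume that Proposition 7 applies.

Under the conditions of Theorem 1(a), $a^3/h$ is small. Insert $\|\eta-\bar\eta\|\le D_1/h$ into (iii) and absorb the cubic term. This gives the first inequality below. The second then follows from (iii) and $|\eta|\le1$:
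$$hD_1\lesssim\|b\|,\qquad D_1^2\lesssim\|b\|.\tag{12}$$
Hence $\mathrm{MSE}(k,n,\gamma)\gtrsim1/k+(k/n)^{4/d}\|\eta-\bar\eta\|^2$ for every $k$. Minimizing proves Theorem 2(a).

If $\alpha=1$, then (i), (12) and $hD_1\le D_2$ give $\|b\|\asymp D_2$. This proves Theorem 2(b), and hence both bounds of Theorem 1 for $\alpha=1$.

Now let $\alpha<1$ and choose $k$ optimally for $\gamma$. Put $\varepsilon=\mathrm{MSE}(n,\gamma)$ and $G=D_1/h$. By Proposition 4,
$$\|b\|^2\lesssim\varepsilon,\qquad h^{-d}\lesssim n\varepsilon.$$
Take $k'\le k$, with nominal radius $r$. Part (i) for $(\gamma',r)$ and part (ii) for $(\gamma,h)$ give $\|T_{\gamma',r}\eta-\eta\|\lesssim\|b\|+r^{1+\alpha}G$. Thus
$$\mathrm{MSE}(n,\gamma')\lesssim\varepsilon+n^{-e_\alpha}G^{2(1-e_\alpha)}.\tag{13}$$
To see this, take $k'$ of order $n^{e_\alpha}G^{-2(1-e_\alpha)}$. If that number exceeds $k$, take $k'=k$. If it is below one, (13) is trivial.

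We always have $G\le1/h\lesssim(n\varepsilon)^{1/d}$ and $n\varepsilon\gtrsim1$. Since $2(1-e_\alpha)/d<1$, it follows that $G^{2(1-e_\alpha)}\lesssim n\varepsilon$. This proves the upper bound in Theorem 1(b).

For Theorem 1(a), put $t=\varepsilon n^{e_1}$ and $p=(d+4)/d$. Then $\|b\|^2/h^4\lesssim t^p$, so (12) gives $G^2\lesssim\min(t^p,t^{p/2})$. Since $p/2\le(1-e_\alpha)^{-1}\le p$, we obtain $G^{2(1-e_\alpha)}\lesssim t$. Substitution in (13) proves the upper bound. ∎

## D Two Periodic Designs

In this section all functions are defined on $\mathbb R^d$ and depend only on the first coordinate $t$. Let $Z$, $Z'$ and $U$ be the first coordinates of vectors with density $K$ for the exponents $\gamma$, $\gamma'$ and $0$. At nominal radius $s$,
$$R^d\,\mathbb Ef(t+RU)=s^d,\qquad T_{\gamma,s}V(t)=\frac{\mathbb E(fV)(t+RZ)}{\mathbb Ef(t+RZ)}.$$

### D.1 A design that separates the two estimators

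**Proposition 8.** *Let $0<\beta<1$. There is an even, periodic, mean-zero $\phi_1\in C^\beta$ with the following property. For small $a>0$ and $f=1+a\phi_1$, there is an odd $V_1(t)=t+\chi(t)$, with $\chi$ periodic and $O(a)$, such that $T_{\gamma,1}V_1=V_1$. For every $s>0$, the $L^2$ norm of $T_{\gamma',s}V_1-V_1$ over a period is $\gtrsim a\min(s,1)^{1+\beta}$.*

*Proof. Step 1: choice of frequencies.* Define
$$\kappa_\gamma(u)=\mathbb E\cos uZ,\qquad p_\gamma(u)=u\kappa_\gamma'(u),\qquad\Theta_\gamma=-\frac{p_\gamma}{1-\kappa_\gamma}.$$
The law of $Z$ is symmetric and unimodal. By Khinchin's representation, it is a mixture of uniform laws on $[-M,M]$ with $0<M\le1$. Thus $p_\gamma(u)=\mathbb E[\cos uM-\operatorname{sinc}uM]$, where $\operatorname{sinc}u=\sin u/u$. This function is even and bounded, with two bounded derivatives. Also,
$$(2-\Theta_\gamma(u))(1-\kappa_\gamma(u))=\mathbb EH(uM),\qquad H(u)=2+\cos u-3\operatorname{sinc}u.$$

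The Cusa–Huygens inequality says that $H>0$ on $(0,\infty)$. Indeed, $u-3\sin u/(2+\cos u)$ has derivative $(1-\cos u)^2/(2+\cos u)^2$. Moreover, $H(u)\sim u^4/60$ at zero and $\liminf_{u\to\infty}H(u)=1$. Hence $2-\Theta_\gamma(u)\sim cu^2$ at zero, with $c>0$, and Fatou's lemma gives
$$\sup_{u\ge u_0}\Theta_\gamma(u)<2\quad\text{for every }u_0>0.\tag{14}$$
The same holds for $\gamma'$. For small $\tau>0$, the equation $\Theta_{\gamma'}(u)=\Theta_\gamma(\tau)$ therefore has a unique positive solution $u=\lambda(\tau)$. The function $\lambda$ is analytic at zero, with $\lambda'(0)>0$.

Suppose that $\lambda(2\tau)=2\lambda(\tau)$ for all small $\tau$. Then $\lambda(\tau)=c\tau$. Since $\Theta=u\,(\log(1-\kappa))'$, analyticity gives $1-\kappa_{\gamma'}(cu)=C(1-\kappa_\gamma(u))$ for all $u$. Letting $u\to\infty$ gives $C=1$. The two radial densities would then be dilates of one another, which is false.

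Fix a small $\tau$ with $\lambda(2\tau)\ne2\lambda(\tau)$, and put $\omega_j=2^j\tau$. By (14) and compactness,
$$\inf_{s>0}\max_{j=0,1}|\Theta_\gamma(\omega_j)-\Theta_{\gamma'}(s\omega_j)|>0.\tag{15}$$
We use the Weierstrass function $\phi_1(t)=\sum_{j\ge0}\omega_j^{-\beta}\cos\omega_jt$.

*Step 2: the corrector.* At nominal radius one, $R$ is even and $\|R-1\|_{C^{1+\beta}}\lesssim a$. Let $\mathcal C$ be the space of odd $C^{1+\beta}$ functions of period $2\pi/\tau$, and put $A_0u=\mathbb Eu(\cdot+Z)$. The operator $A_0-I$ is invertible on $\mathcal C$, because the convolution powers of the law of $Z$ converge geometrically in total variation to the uniform law on the circle.

The operator $A-A_0$ has norm $O(a)$ on $C^0$ and $C^1$, and hence on $C^\beta$. The operator $\mathcal R$ also has norm $O(a)$ on $C^\beta$. By (4), $\mathcal L=A_0-I+O(a)$ on $\mathcal C$, and $\|\mathcal Lt\|_{\mathcal C}\lesssim a$. We can therefore solve $\mathcal L(t+\chi)=0$ with $\|\chi\|_{\mathcal C}\lesssim a$. Since $\mathcal Lt=aR^dg$ for the function $g$ below,
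$$(I-A_0)\chi=ag+O_{\mathcal C}(a^2),\qquad g(t)=\mathbb E[RZ\phi_1(t+RZ)]=\sum_l\omega_l^{-1-\beta}p_\gamma(R(t)\omega_l)\sin\omega_lt.$$

We compute the coefficient of $\sin\omega_jt$ in $g$. The products $\sin\omega_lt\,\sin\omega_jt$ have zero frequency only when $l=j$. Their other frequencies are comparable to $\Omega_l=\max(\omega_l,\omega_j)$. The derivative of $p_\gamma(R\omega_l)/\omega_l$ has modulus of continuity $O(a\Omega_l^{-\beta}+a\omega_l/\Omega_l)$ at scale $1/\Omega_l$. So the nonzero frequencies contribute at most
$$Ca\sum_l\omega_l^{-\beta}\Omega_l^{-1}\big(\Omega_l^{-\beta}+\omega_l/\Omega_l\big)\lesssim a\omega_j^{-1-\beta}.$$

The remainder $O_{\mathcal C}(a^2)$ has coefficient $O(a^2\omega_j^{-1-\beta})$. Also, $\kappa_\gamma(R\omega_j)=\kappa_\gamma(\omega_j)+O(a)$, since $p_\gamma$ is bounded. The coefficient of $\sin\omega_jt$ in $\chi$ is thus $-a\omega_j^{-1-\beta}\vartheta_j$, where, uniformly in $j$,
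$$\vartheta_j=\operatorname{avg}_t\Theta_\gamma(R(t)\omega_j)+O(a).$$
By (14), $\vartheta_j\le2-c$ for all $j$. For $j=0,1$, we have $\vartheta_j=\Theta_\gamma(\omega_j)+O(a)$.

*Step 3: the competing estimator.* Put $\bar s=\min(s,1)$. The density of $U$ has bounded variation, so $|\mathbb E\phi_1(t+RU)|\lesssim\min(1,1/R)$. At nominal radius $s$, this gives $|R-s|\lesssim a\bar s$. Define
$$E_s(t)=\mathbb E[\chi(t+sZ')-\chi(t)]+a\sum_l\omega_l^{-1-\beta}p_{\gamma'}(s\omega_l)\sin\omega_lt.$$
Symmetry of $Z'$ and $|p_{\gamma'}'(u)|\lesssim\min(u,1)$ give $|E_s|\lesssim a\bar s^{1+\beta}$ and $|\partial_sE_s|\lesssim a\bar s^\beta$.

The numerator of $T_{\gamma',s}V_1-V_1$ is
$$E_R+a\,\mathbb E\big[\phi_1(t+RZ')(\chi(t+RZ')-\chi(t))\big].$$
The second term is $O(a^2\bar s^{1+\beta})$, and the denominator is $1+O(a)$. Therefore
$$T_{\gamma',s}V_1-V_1=E_s+O(a^2\bar s^{1+\beta}).$$
The coefficient of $\sin\omega_jt$ in $E_s$ is
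$$a\omega_j^{-1-\beta}\big(1-\kappa_{\gamma'}(s\omega_j)\big)\big(\vartheta_j-\Theta_{\gamma'}(s\omega_j)\big).$$

Choose $u_0>0$ so that $\Theta_{\gamma'}\ge2-c/2$ on $(0,u_0]$. If $s\tau\le u_0$, take $j$ with $u_0/2<s\omega_j\le u_0$. Otherwise, take $j\in\{0,1\}$ from (15). In either case the coefficient has modulus $\gtrsim a\bar s^{1+\beta}$. This proves the claim for small $a$. ∎

### D.2 A design with drift

**Proposition 9.** *There is a trigonometric polynomial $\phi_2$, with $\phi_2(0)=0$, such that for small $a>0$ and $f=1+a\phi_2$, some function $V_2$ satisfies $|V_2(t)-t|\le1$ and $T_{\gamma,1}V_2-V_2\ge ca^3$.*

*Proof.* Take $f=1+a(\sin t+\sin2t)$ and nominal radius $s$. By the implicit function theorem, $R/s$ is analytic in $(t,a,s)$ near $a=s=0$, and equals $f^{-1/d}+O(s^2)$. By induction, each of its Taylor coefficients in $a$ is a trigonometric polynomial in $t$, of degree bounded independently of $s$.

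For $V$ equal to $t$ plus a trigonometric polynomial, put $g=fV$ and $c_j=\mathbb EZ^{2j}/(2j)!>0$. Consider
$$\mathcal MV=\frac{f\,\mathbb Ef(t+RZ)}{R^2}(T_{\gamma,s}V-V)=\sum_{j\ge1}c_jR^{2j-2}\big(fg^{(2j)}-gf^{(2j)}\big).$$
This is periodic in $t$ and analytic in $(t,a,s)$. At $a=0$, $\mathcal M$ annihilates $t$ and multiplies $e^{ijt}$ by $(\kappa_\gamma(js)-1)/s^2$. That multiplier is nonzero for $j\ne0$, including at $s=0$.

We can thus remove the nonconstant Fourier modes order by order. This gives $V=t+a\chi_1+a^2\chi_2+a^3\chi_3$, with trigonometric polynomials $\chi_j$ analytic in $s$, such that
$$\mathcal MV=\ell_1(s)a+\ell_2(s)a^2+\ell_3(s)a^3+O(a^4),$$
where the $\ell_j$ do not depend on $t$.

Suppose that all three $\ell_j$ vanish identically. Put $W=fg'-gf'=f^2V'$, which is periodic and equal to $1+O(a)$. Put $q=f''/f$. Modulo $a^4$,
$$c_1W'+c_2s^2f^{-2/d}\big(fg^{(4)}-gf^{(4)}\big)=O(s^4).$$
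It follows that $g''=qg+O(s^2)$, and hence $fg^{(4)}-gf^{(4)}=2q'W+O(s^2)$, again modulo $a^4$. Divide the displayed equation by $W$ and integrate over a period. The coefficient of $s^2$ gives $\int_0^{2\pi}f^{-2/d}q'=O(a^4)$. However, two integrations by parts give
$$\int_0^{2\pi}f^{-2/d}q'=\frac{2(d+1)}{d^2}\int_0^{2\pi}f^{-3-2/d}(f')^3=\frac{6\pi(d+1)}{d^2}a^3+O(a^4),$$
a contradiction.

Fix a small $s>0$ at which some $\ell_j$ is nonzero. For small $a$, the function $T_{\gamma,s}V-V$ has one sign and modulus $\gtrsim a^3$. Rescale $s$ to one, and reflect the line if necessary. ∎

## E Proof of the Lower Bounds in Theorem 1 and of Theorem 3

We use standard Gaussian noise and functions of the first coordinate $x$. Start with a nonconstant step function $\eta_0$ on the circle, with $|\eta_0|\le1$. Let $f_0$ be a Lipschitz density, with values in $(1/2,2)$, that is constant near every jump. Choose $\delta>0$ so that the $6\delta$-neighborhoods of the jumps are disjoint and $f_0$ is constant on each. Constants may now depend on these choices.

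We describe the modification at one jump, and make it at all of them. After a translation and an affine change of the response, the jump is at zero and $\eta_0=\operatorname{sign}x$ nearby. We also take $f_0=1$ there. For another local value $c$, multiply the local density by $c$ and all nominal radii by $c^{-1/d}$.

Fix $0<\beta<1$ and put $a=c_0h^\beta$. Below we specify $f$ on $|x|\le4\delta$. Cut off its perturbation smoothly on $4\delta\le|x|\le5\delta$. Restore total mass one by adding an $O(a)$ multiple of a fixed smooth bump outside these neighborhoods. This gives
$$\|f-f_0\|_\infty\lesssim a,\qquad[f-f_0]_\beta\lesssim c_0.\tag{16}$$

In both constructions, $\eta=\eta_0$ at distance at least $3\delta$ from the jumps. Hence $T_{\gamma,h}\eta=\eta$ wherever the cutoff and the bump matter. Also, $\|\eta-\bar\eta\|\gtrsim1$. By Proposition 5, the competing estimator has risk $\gtrsim1$ when its nominal radius $r$ exceeds $\delta/16$. It remains to consider $r\le\delta/16$.

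### E.1 The construction for Theorem 1(a)

Take $k=\lceil n^{4/(d+4)}\rceil$. Fix a smooth $\Phi:\mathbb R\to[-1,1]$ that is linear and nonconstant on $[-\delta,\delta]$ and equals $\operatorname{sign}x$ for $|x|\ge2\delta$. On $|x|\le4\delta$, set
$$f(x)=1+a\phi_1(x/h),\qquad\eta(x)=\Phi\big(hV_1(x/h)\big).$$
Proposition 8 and Taylor's formula give $|T_{\gamma,h}\eta-\eta|\lesssim h^2$. Applying the same proposition on $|x|\le\delta/8$ gives
$$\|T_{\gamma',r}\eta-\eta\|\gtrsim ah\min(r/h,1)^{1+\beta}\asymp\min(r,h)^{1+\beta}.$$
By Proposition 4 and minimization over $r$,
$$\mathrm{MSE}(n,\gamma)\lesssim n^{-e_1},\qquad\mathrm{MSE}(n,\gamma')\gtrsim n^{-e_\beta}.\tag{17}$$

### E.2 The construction for Theorem 1(b)

Let $\beta<1/3$. Choose $k$ so that $a^3/h\sim C_1\log n$, where $C_1$ is large. Then $h\asymp(\log n)^{-1/(1-3\beta)}$. Choose $\delta_1\in[\delta,\delta+Ch]$ with $\phi_1(\delta_1/h)=0$, and set
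$$f(x)=\begin{cases}1+a\phi_1(x/h),&|x|\le\delta_1,\\1+a\phi_2((|x|-\delta_1)/h),&\delta_1\le|x|\le4\delta.\end{cases}$$

Let $(\xi_j)$ be the Markov chain with transition operator $T=T_{\gamma,h}$. Its steps are at most $2h$. Each step moves at least $h/2$ to the right with probability bounded below. For $|x|<3\delta$, define $\eta(x)$ as the expected sign of the chain, started at $x$, when it first leaves $(-3\delta,3\delta)$. Then $\eta$ is odd, $|\eta|\le1$, and $T\eta=\eta$ on this interval.

*Step 1: the bias is negligible.* On $[\delta_1+2h,3\delta)$, the process $M_j=V_2((\xi_j-\delta_1)/h)$ has increments bounded by $4$, with conditional means at least $ca^3$. Hence $\exp(-c'a^3M_j)$ is a supermartingale there, for small $c'>0$.

Starting from $x\ge2\delta$, the probability of leaving this interval on the left is therefore at most $C\exp(-c''a^3/h)\le1/n$. So $|\eta-1|\le2/n$ on $[2\delta,3\delta]$, and symmetrically on the left. It follows that $|T\eta-\eta|\le2/n$ everywhere. By Proposition 4,
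$$\mathrm{MSE}(n,\gamma)\lesssim\frac{(\log n)^{d/(1-3\beta)}}n.\tag{18}$$

*Step 2: the shape of $\eta$ near zero.* We claim that, for some number $G$,
$$\eta(x)=GV_1(x/h)+O(1/n)\qquad\text{on }|x|\le\delta/4.\tag{19}$$
Put $N=\delta/(2h)$, and define on the line
$$u(t)=\eta(ht)1\{|t|\le N\}-GV_1(t),\qquad\zeta=(1-\partial^2)^{-1}u,\qquad g=u-\zeta=-\zeta''.$$
The function $\zeta$ is odd. Since $V_1=t+O(a)$, we can choose $G$ so that $\zeta'(0)=0$.

Use the norm $\|u\|_*=\sup_te^{-\epsilon|t|}|u(t)|$, with $\epsilon$ from Proposition 6. Integrating $\zeta''=-g$ twice gives $\|u\|_*\lesssim\|g\|_*$. Moreover, $(I-A_0)u=(\delta_0+\Gamma-K)*g$, so $\|g\|_*\lesssim\|(I-A_0)u\|_*$.

For the periodic operator of Proposition 8, $T_{\gamma,1}u-u$ vanishes on $|t|\le N-2$ and is bounded by $2$ elsewhere. Its transition probabilities differ from those of $A_0$ by $O(a)$ in total variation. Thus $\|u\|_*\lesssim e^{-\epsilon N}+a\|u\|_*$. Absorbing the last term gives (19), because $N/\log n\to\infty$.

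*Step 3: the slope is not too small.* Start the chain at $x_0=\delta/4$, and consider three successive events.

1. The chain leaves $(2h,\delta_1-2h)$ on the right. Optional stopping for the martingale $V_1(\xi_j/h)$ shows that this has probability bounded below.
2. Its next twenty steps each move at least $h/2$ to the right, taking it to at least $\delta_1+8h$. This also has probability bounded below.
3. It then leaves $[\delta_1+2h,3\delta)$ on the right. The submartingale $M_j$ starts at $7$ or more, is at most $3$ at a left exit, and is $O(1/h)$ at a right exit. So this has probability $\gtrsim h$.

Thus, with probability $\gtrsim h$, the chain exits on the right without visiting $[-2h,2h]$. The strong Markov property gives
$$\eta(x_0)\ge ch-\sup_{|x|\le2h}|\eta(x)|.$$
Together with (19), this implies $|G|\gtrsim h^2$.

*Step 4: the competing estimator.* Apply (19) and Proposition 8 on $|x|\le\delta/8$. Since $a\gtrsim h$ and $\min(r/h,1)\ge r$,
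$$\|T_{\gamma',r}\eta-\eta\|\ge ch^3r^{1+\beta}-C/n.$$
By Proposition 4, the risk is $\gtrsim(nr^d)^{-1}+h^6r^{2+2\beta}$. Therefore
$$\mathrm{MSE}(n,\gamma')\gtrsim n^{-e_\beta}(\log n)^{-6/(1-3\beta)}.\tag{20}$$

### E.3 Completion of the proofs

*Theorem 1.* Take $f_0=1$, $\eta_0(x)=\operatorname{sign}(\sin2\pi x)$ and $\beta=\alpha<1$. By (16), both constructions belong to $\mathcal P_\alpha$ when $c_0$ is small and $n$ is large. The lower bound in (a) follows from (17), and the lower bound in (b) from (18) and (20). ∎

*Theorem 3.* We use Baire's theorem. Let $\mathcal F$ be the $C^\alpha$ closure of the Lipschitz densities on the circle with $1/2<f<2$ and $[f]_\alpha<L$. Let $\mathcal Z=\mathcal F\times C(\mathbb T,[-1,1])$, with the uniform metric on the second factor. This space is complete.

Let $\mathcal O_j$ consist of the pairs for which, for some $n\ge j$,
$$\mathrm{MSE}(n,\gamma)<n^{-e^*+1/j},\qquad\mathrm{MSE}(n,\gamma')>n^{-e_\alpha-1/j}.\tag{21}$$
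For fixed $n$, both risks are continuous under uniform convergence of $f$ and bounded $L^2$ convergence of $\eta$. Thus $\mathcal O_j$ is open.

To prove that it is dense, fix $(f,\eta)\in\mathcal Z$ and $\varepsilon>0$. Choose a nonconstant step function $\eta_0$, with $|\eta_0|\le1$, uniformly within $\varepsilon$ of $\eta$. Its jumps are at most $2\varepsilon$. Approximate $f$ within $\varepsilon$ in $C^\alpha$ by a Lipschitz density $f_0$ that satisfies the strict constraints and is constant near these jumps. This is possible because flattening a Lipschitz function on intervals of length $O(\delta)$, and renormalizing, changes it by $O(\delta^{1-\alpha})$ in $C^\alpha$.

Take $\beta>\alpha$ sufficiently close to $\alpha$. Apply Section E.1 if $\alpha\ge1/3$, and Section E.2 otherwise. For large $n$, the resulting pair satisfies (21). By (16), its density lies in $\mathcal F$ and converges to $f_0$ in $C^\alpha$. Its regression function is within $3\varepsilon$ of $\eta$, since each modification stays between two adjacent values of $\eta_0$.

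With $n$ fixed, mollify this regression function at a sufficiently fine scale. It becomes continuous, stays within $4\varepsilon$ of $\eta$, and still satisfies (21). Hence every $\mathcal O_j$ is dense, and any pair in $\bigcap_j\mathcal O_j$ has the required properties. ∎
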